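# THE LLOYD ALGORITHM CAN DEGENERATE ON EVERY BOUNDED NONCONVEX LIPSCHITZ DOMAIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emelianenko, Ju and Rand proved that on a bounded convex domain, with an integrable density that is positive almost everywhere, the generators of the Lloyd iteration never merge in the limit. They asked whether convexity is needed. We show that among bounded Lipschitz domains in $\mathbb R^d$ it cannot be weakened at all. On every nonconvex one, and for every $m\ge2$, we construct a $C^\infty$ density and a nonempty open set of starting configurations inside the domain, from which no Voronoi region ever becomes empty and $m$ of the generators converge to the same point. The density is positive in the domain and zero on its boundary. We also give an explicit elliptical ring with constant density on which two of six generators merge. Finally, on any bounded open set with an integrable, almost everywhere positive density, an iteration whose regions stay nonempty has step lengths tending to zero and needs at least four generators for a merger. Four suffice on a union of two squares.

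**Key words.** Centroidal Voronoi tessellations, quantization, Lloyd algorithm, degeneracy, nonconvex domains

**AMS subject classifications.** 65D99, 52A20, 94A29

## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded open set. Call a density $\rho$ *admissible* if it belongs to $L^1(\Omega)$ and is positive almost everywhere. A tuple $\mathbf Z=(z_1,\dots,z_n)$ of distinct points of $\mathbb R^d$, the *generators*, determines the *Voronoi regions* and their *centroids*,

$$V_i(\mathbf Z)=\{y\in\Omega:\ |y-z_i|<|y-z_j|\text{ for all }j\ne i\},\qquad 
\mathbf T_i(\mathbf Z)=\frac{\int_{V_i(\mathbf Z)}y\rho\,dy}{\int_{V_i(\mathbf Z)}\rho\,dy}.$$

The centroids are defined, and are distinct, whenever all the regions are nonempty.

**Definition 1.1** [3]. *The regions form a* centroidal Voronoi tessellation *(CVT) if $\mathbf T(\mathbf Z)=\mathbf Z$.*

The standard method for computing a CVT is due to Lloyd [6].

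**Algorithm 1.1 (Lloyd algorithm).** *Choose distinct generators $\mathbf Z^0$. For $k=0,1,\dots$, form the regions of $\mathbf Z^k$ and set $\mathbf Z^{k+1}=\mathbf T(\mathbf Z^k)$.*

A limit point of the iterates is *degenerate* if two of its components coincide. The early convergence theory [5, 9] allowed such limits. They were excluded in one dimension, for smooth positive densities, in [2]. Emelianenko, Ju and Rand [4] then excluded them in every dimension and for every admissible density, provided that $\Omega$ is convex. The first open question of [4] is whether convexity is necessary, or whether some class of nonconvex domains can be allowed.

Later work has kept the hypothesis. Pagès and Yu [7] treat measures with convex, possibly unbounded, support. They also exclude mergers when the initial energy is below the optimal energy for $n-1$ generators, by an argument that does not use convexity. Portales, Cazelles and Pauwels [8] prove convergence to a single CVT for globally subanalytic densities with compact convex support, using [4] to bound the masses of the regions from below. Bourne and Roper [1] extend the algorithm to power diagrams on convex domains, and point out that on a nonconvex domain a centroid may lie outside the domain. That alone does not answer the question. A generator outside $\Omega$ can still have a nonempty region, and the issue is whether an iteration that is defined at every step can degenerate. We know of no earlier example of this.

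In this paper we answer the question for bounded Lipschitz domains: *nondegeneracy holds for all admissible densities and all $n$ if and only if the domain is convex.* On a nonconvex one, however slight the concavity, it fails for a suitable smooth density on an open set of starting points in $\Omega^n$. It therefore fails with positive probability when the starting points are sampled independently from that density.

The construction has three parts. First we find finitely many generators in $\Omega$ and a point $z\notin\overline\Omega$ whose Voronoi polyhedron touches $\overline\Omega$ at exactly two points, on opposite sides of $z$. Next we design the density so that the generators in $\Omega$ approach their positions slowly along a prescribed direction. This leaves two shrinking pieces of $\Omega$ near the contact points. Finally, $m$ further generators share these two pieces and are drawn together at $z$. The last part steers centroids by masses of very different sizes, a device familiar from lower bounds for $k$-means such as [10].

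Section 2 fixes notation. Subsection 3.1 contains the lemmas, and subsection 3.2 the construction. Subsection 3.3 gives the examples with constant density. Subsection 3.4 states the characterization and shows which conclusions of [4] survive without convexity. Section 4 lists open questions.

## 2. Preliminaries

A *domain* is a connected open set, and $B(x,r)$ is an open ball. We write $d_X=\operatorname{dist}(\cdot,X)$ and $M(V)=\int_V\rho$.

**Definition 2.1.** *A* Lloyd orbit *is an infinite sequence $\mathbf Z^{k+1}=\mathbf T(\mathbf Z^k)$ in which every region $V_i(\mathbf Z^k)$ is nonempty.*

The energy $\mathcal G(\mathbf Z)=\int_\Omega d_{\mathbf Z}^2\,\rho$ satisfies the standard relations [3, 4]

$$\frac{\partial\mathcal G}{\partial z_i}=2M(V_i)(z_i-\mathbf T_i(\mathbf Z)),\qquad 
\mathcal G(\mathbf Z)-\mathcal G(\mathbf T(\mathbf Z))\ge\sum_iM(V_i)\,|z_i-\mathbf T_i(\mathbf Z)|^2. \tag{2.1}$$

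**Theorem 2.1** [4, Theorem 3.5]. *If $\Omega$ is a bounded convex domain and $\rho$ is admissible, then no Lloyd orbit starting in $\Omega^n$ has a degenerate limit point.*

We also need the linearization of the Lloyd map. Fix a tuple $\mathbf X$ of distinct points. Index its components, and those of nearby tuples $\mathbf Y$, by the points $x\in\mathbf X$. The *face* $F_{xx'}$ is the set of points whose nearest points in $\mathbf X$ are exactly $x$ and $x'$. For a Lipschitz function $f$ on $\mathbb R^d$ vanishing outside $\Omega$, put

$$\Phi_f(\mathbf Y)=\Big(\int_{V_x(\mathbf Y)}(y-x)f\,dy\Big)_{x\in\mathbf X},$$

and let $J_f$ be the symmetric matrix with quadratic form

$$\zeta\cdot J_f\zeta=\sum_{\{x,x'\}}\frac1{|x-x'|}\int_{F_{xx'}}\big((y-x)\cdot\zeta_x-(y-x')\cdot\zeta_{x'}\big)^2f\,dS. \tag{2.2}$$

**Lemma 2.2.** *For $\mathbf Y$ near $\mathbf X$,*
$$|\Phi_f(\mathbf Y)-\Phi_f(\mathbf X)-J_f(\mathbf Y-\mathbf X)|\le C\operatorname{Lip}(f)\,|\mathbf Y-\mathbf X|^2,$$
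*where $C$ and the neighborhood depend only on $\mathbf X$ and $\Omega$.*

The derivative is classical (see [3]). The Appendix gives a proof that includes the remainder.

## 3. Degeneracy of the Lloyd Iteration

In subsections 3.1 and 3.2 we make the following assumption.

**Assumption 3.1.** *$\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain that is not convex.*

Then $d\ge2$, and $\overline\Omega$ is not convex because $\Omega$ is its interior. The only other consequence of the Lipschitz condition that we use is the *cone property*: each point of $\overline\Omega$ is the vertex of a truncated open cone contained in $\Omega$.

### 3.1. Some lemmas

The first lemma finds the place where the generators will merge.

**Lemma 3.1.** *There are points $a,b\in\overline\Omega$, a point $z\notin\overline\Omega$ on the segment $[a,b]$, and a finite set $W_0\subset\Omega$ such that*
$$d_{W_0}(y)\le|y-z|\quad\text{for all }y\in\overline\Omega,\qquad\text{with equality at }a\text{ and }b. \tag{3.1}$$

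*Proof.* STEP 1: *Two balls.* We choose balls $D_i=B(y_i,r_i)$ with $y_1,y_2\in\overline\Omega$ so that the compact sets
$$A_1=\overline\Omega\cap\overline{D_1},\qquad A_2=\overline{\Omega\cap D_2},\qquad S=\overline\Omega\setminus(D_1\cup D_2)$$
satisfy
$$r_1+r_2>|y_1-y_2|,\qquad A_1\cap A_2=\emptyset,\qquad d_S<d_{A_2}\ \text{ on }A_1. \tag{3.2}$$
Note that $\overline\Omega\cap D_2\subset A_2$, so the three sets cover $\overline\Omega$. If $A_1\cap A_2=\emptyset$, connectedness gives a point of $\Omega$ on $\partial D_1$, and this point lies in $S$.

*Case I: there are distinct $y_1,y_2\in\overline\Omega$ such that $y_1$ is a local minimizer of $|\cdot-y_2|$ on $\overline\Omega$.* Take $r_2=|y_1-y_2|$. Then $y_1\notin A_2$, and we take $0<3r_1<d_{A_2}(y_1)$. On $A_1$ we have $d_S\le2r_1<d_{A_2}$, so (3.2) holds.

*Case II: there is no such pair.* Choose $y_1,y_2\in\overline\Omega$ and $x\in[y_1,y_2]\setminus\overline\Omega$. Take $r_1=|y_1-x|$, and take $r_2$ so slightly larger than $|y_2-x|$ that $\overline{D_1}\cap\overline{D_2}$ misses $\overline\Omega$. Suppose that $d_{A_2}(y)\le d_S(y)$ for some $y\in A_1$. Near a point of $A_2$ closest to $y$, the set $\overline\Omega$ lies in $A_2\cup S$. That point is then a local minimizer of $|\cdot-y|$ on $\overline\Omega$, which is excluded. So (3.2) holds again.

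STEP 2: *A deformation.* For nonempty compact $X$ put
$$\psi(X)=\max_{y\in A_1,\ y'\in A_2}\big(d_X(y)+d_X(y')-|y-y'|\big).$$
This is continuous in the Hausdorff metric, and $\psi(S)\ge r_1+r_2-|y_1-y_2|>0$.

Let $\gamma=\min_{A_1}(d_{A_2}-d_S)>0$, and choose a finite $\gamma/2$-net $P_1$ of $A_2$ in $\Omega\cap D_2$. By connectedness, each of its points is joined to $\partial D_2$ by a path in $\Omega\cap A_2$, and the endpoint lies in $S$. Moving the points along these paths gives a continuous family of finite sets $P_s\subset\Omega\cap A_2$, $0\le s\le1$, with $P_0\subset S$. Thus
$$\psi(S\cup P_0)>0,\qquad \psi(S\cup P_1)\le-\gamma/2. \tag{3.3}$$

When $\psi(X)=0$, call $(a,b,z)$ a *contact triple* of $X$ if $(a,b)\in A_1\times A_2$ attains the maximum and $z\in[a,b]$ satisfies $|a-z|=d_X(a)$ and $|b-z|=d_X(b)$. For $y\in A_1$ we then have
$$d_X(y)\le|y-b|-|z-b|\le|y-z|. \tag{3.4}$$
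In the same way, $d_X(y)\le|y-z|$ on $A_2$.

STEP 3: *Every contact triple of $X=S\cup P_s$ has $z\notin\overline\Omega$.* Since $|z-a|\le d_S(a)<d_{A_2}(a)$, we have $z\notin A_2$, and in particular $z\ne b$. Suppose that $z\in\overline\Omega$. The ball $B(b,|b-z|)$ misses $S\subset X$, and it misses $A_1$ by (3.4). Hence $z$ is a local minimizer of $|\cdot-b|$ on $\overline\Omega$, and we are in Case I.

Suppose first that $z\in A_1$. Since $X$ misses $D_1$,
$$|y_1-b|\ge d_X(y_1)+|z-b|\ge r_1+|z-b|\ge|y_1-z|+|z-b|.$$
All these are equalities, so $z$ lies strictly between $y_1$ and $b$. Both of these points are in $\overline{D_2}$. Hence $z\in\overline\Omega\cap D_2\subset A_2$, a contradiction.

Suppose next that $z\notin A_1$. Then $z\ne a$, and near $z$ the set $\overline\Omega$ is contained in $S$. But $S$ misses the two balls $B(a,|a-z|)$ and $B(b,|b-z|)$, which are externally tangent at $z$. This contradicts the cone property at $z$.

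STEP 4: *Passing to a finite set.* Take finite sets $S_j\subset\Omega$ converging to $S$. By (3.3), for large $j$ there is $s_j$ such that $X_j=S_j\cup P_{s_j}$ has $\psi(X_j)=0$. Let $(a_j,b_j,z_j)$ be a contact triple of $X_j$. A subsequence converges to a contact triple of some $S\cup P_s$. By Step 3, $z_j$ stays a fixed distance from $\overline\Omega$ along the tail of this subsequence. Since $d_{X_j}\to0$ uniformly on $S$, eventually $d_{X_j}(y)\le|y-z_j|$ on $S$. The same inequality holds on $A_1\cup A_2$ by Step 2. Take $W_0=X_j$ and its contact triple. ∎

We now make the contact strict. Write $B_a=B(a,|a-z|)$ and $B_b=B(b,|b-z|)$. Their closures meet only at $z$.

**Lemma 3.2.** *The points $a,b$ lie on $\partial\Omega$. There are a finite set $W\subset\Omega$ and $c>0$ such that $\varphi(y)=|y-z|^2-d_W(y)^2$ satisfies*
$$\varphi(a)=\varphi(b)=0,\qquad \varphi(y)\ge c\min(|y-a|,|y-b|)\quad\text{on }\overline\Omega, \tag{3.5}$$
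*and no two points of $W\cup\{z\}$ lie on the same ray from $a$.*

*Proof.* If $y$ lies strictly between $a$ and $z$, the closed ball about $y$ through $z$ is contained in $B_a\cup\{z\}$, so it misses $W_0$. By (3.1), $y\notin\overline\Omega$. Hence $a\in\partial\Omega$, and likewise $b\in\partial\Omega$. Put $G=\Omega\setminus(B_a\cup B_b)\supset W_0$.

First, *each $y\in\overline\Omega\setminus\{a,b\}$ is strictly closer to some point of $G$ than to $z$.* Otherwise some $w\in W_0$ minimizes $|y-\cdot|$ on $G$, with $|y-w|=|y-z|>0$. Then $w$ is not interior to $G$, so we may suppose that $w\in\partial B_a$. The set $G$ contains a neighborhood of $w$ in this sphere. Since $y\ne a$, a local minimum of $|y-\cdot|$ on the sphere is its unique global minimum. This contradicts $z\in\partial B_a$.

Second, *if $v$ is a limit of unit vectors $(y_j-a)/|y_j-a|$ with $\overline\Omega\ni y_j\to a$, then $v\cdot(w-z)>0$ for some $w\in\Omega\cap\partial B_a$.* Along a subsequence, one point $w\in W_0$ satisfies $|y_j-w|\le|y_j-z|$. It must lie on $\partial B_a$, so
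$$|y-z|^2-|y-w|^2=2(y-a)\cdot(w-z)\quad\text{for all }y. \tag{3.6}$$
Thus $v\cdot(w-z)\ge0$. If the assertion failed, $w$ would be a local maximum of $x\mapsto v\cdot x$ on $\partial B_a$, with the same value as at $z$. This is impossible. The corresponding assertion holds at $b$.

The limit directions form a compact set. By (3.6), finitely many points of $\Omega\cap\partial B_a$ and of $\Omega\cap\partial B_b$ therefore give (3.5) near $a$ and $b$. By the first assertion and compactness, finitely many more points of $G$ give it on the rest of $\overline\Omega$.

All these inequalities persist, with a smaller $c$, if the points are moved slightly and those on a sphere stay on it. A generic such move gives the condition on rays. ∎

From now on we use coordinates in which
$$z=0,\qquad a=-\alpha e,\qquad b=\beta e,\qquad |e|=1,\quad\alpha,\beta>0.$$
Let $W_a=W\cap\partial B_a$ and $W_b=W\cap\partial B_b$. These sets are nonempty and disjoint. Put
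$$\ell_a(v)=\max_{w\in W_a}2v\cdot w,\qquad \ell_b(v)=\max_{w\in W_b}2v\cdot w.$$
By (3.6), $\varphi(a+v)=\ell_a(v)$ and $\varphi(b+v)=\ell_b(v)$ for small $v$. Fix open cones $K_a,K_b$ such that $a+v\in\Omega$ for small $v\in K_a$, and likewise at $b$. By (3.5), $\ell_a>0$ on $K_a$ and $\ell_b>0$ on $K_b$.

The next lemma gives the paths of the merging generators. Each generator lies on a chord joining the two cones, and it is the closest of the $m$ generators to both ends of its next chord.

**Lemma 3.3.** *Let $m\ge2$. There are $\lambda\in(0,1)$, $c>0$, vectors $v_0,v_i\in K_a\cap\{\ell_a=1\}$ and $v_i',v_i''\in K_b\cap\{\ell_b=1\}$, and points $p_i(\sigma)$, $1\le i\le m$, such that for small $\sigma>0$:*

*(i) $p_i(\sigma)$ lies strictly between $a+\sigma v_i$ and $b+\sigma v_i'$, with $p_i(\sigma)=O(\sigma)$ and $e\cdot p_i(\sigma)=O(\sigma^2)$;*

*(ii) if $i\ne j$ and $y$ is $a+\lambda\sigma v_j$ or $b+\lambda\sigma v_j'$, then $|y-p_i(\sigma)|^2-|y-p_j(\sigma)|^2\ge c\sigma^2$;*

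*(iii) the rays from $a+\sigma v_0$ through the points $p_i(\sigma)$ are distinct, and the $i$th contains a point $b+\sigma v_i''+O(\sigma^2)$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $e^\perp$. For $w\in W_a$ we have $|w|^2=2a\cdot w$, so $w\cdot e<0$. Hence $\{\ell_a=1\}$ is the graph of a continuous function on $e^\perp$. The same is true of $\{\ell_b=1\}$.

Choose $v_0\in K_a$ and $v_0'\in K_b$ on these graphs. For a small nonzero $\nu\in e^\perp$, define points of the graphs, still in the cones, by
$$\Pi v_i=\Pi v_0+i\nu,\qquad \Pi v_i'=\Pi v_0'+i\nu,\qquad \Pi v_i''=\Pi v_0'+i(1+\beta/\alpha)\nu.$$
Put $q=\Pi(v_0-v_0')/(\alpha+\beta)$ and $u_i=\Pi(\beta v_i+\alpha v_i')/(\alpha+\beta)$. Then
$$u_i=u_0+i\nu,\qquad \Pi v_i=u_i+\alpha q,\qquad \Pi v_i'=u_i-\beta q.$$
Let $p_i(\sigma)$ be the point of $[a+\sigma v_i,b+\sigma v_i']$ with $e\cdot p_i(\sigma)=\sigma^2q\cdot u_i$. Then $\Pi p_i(\sigma)=\sigma u_i+O(\sigma^2)$, which gives (i).

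For $y=a+\lambda\sigma v_j$,
$$|y-p_i(\sigma)|^2-|y|^2=\sigma^2\big(2\alpha q\cdot u_i-2\lambda(u_j+\alpha q)\cdot u_i+|u_i|^2\big)+O(\sigma^3).$$
For $y=b+\lambda\sigma v_j'$ the same formula holds with $-\beta$ in place of $\alpha$. At $\lambda=1$ both brackets equal $|u_i-u_j|^2-|u_j|^2$, which has a strict minimum at $i=j$. Fixing $\lambda<1$ close to $1$ gives (ii).

On the $i$th ray, $\Pi y$ is an affine function of $e\cdot y$. Where $e\cdot y=e\cdot(b+\sigma v_i'')$, its value is
$$\sigma u_i+\tfrac\beta\alpha\,\sigma(u_i-\Pi v_0)+O(\sigma^2)=\sigma\Pi v_i''+O(\sigma^2).$$
This gives (iii). ∎

To control the motion of the points of $W$, we give each of them a nearby partner.

**Lemma 3.4.** *There are nonzero vectors $\xi_w$, $w\in W$, and $\eta>0$ with the following properties. Put $w^+=w+\eta\xi_w$, $\bar w=(w+w^+)/2$ and $\xi_{w^+}=\xi_w$. Let $\mathbf X$ consist of all the points $w$ and $w^+$.*

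*(i) $2\xi_w\cdot(w-a)=1$ for $w\in W_a$, and $2\xi_w\cdot(w-b)=1$ for $w\in W_b$.*

*(ii) $[w,w^+]\subset\Omega$, $\ w^+\notin\overline{B_a}\cup\overline{B_b}$, and $\bar w\in F_{ww^+}$.*

*(iii) There is a tree with vertex set $W$ such that for each edge $\{w,w'\}$ there are $x\in\{w,w^+\}$, $x'\in\{w',w'^+\}$ and $y\in\Omega\cap F_{xx'}$ with*
$$\big(\xi_x\cdot(y-x)\big)\big(\xi_{x'}\cdot(y-x')\big)<0. \tag{3.7}$$

*(iv) There are unit vectors $\theta_x$, $x\in\mathbf X$, distinct from each other and from $e$, such that $w,\bar w\in\Gamma_w$ and $w^+\in\Gamma_{w^+}$. Here $\Gamma_x$ is the open cone on which $(y-a)\cdot\theta_x$ exceeds both $(y-a)\cdot e$ and every $(y-a)\cdot\theta_{x'}$ with $x'\ne x$.*

*Proof.* Join two points of $W$ if their face in the Voronoi diagram of $W$ meets $\Omega$. Points with three or more nearest points in $W$ lie in finitely many affine subspaces of codimension two, whose removal leaves $\Omega$ connected. So this graph is connected. Take a rooted spanning tree. For each edge $\{w,w'\}$ choose a point $y_{ww'}\in\Omega$ of its face, off the lines joining $w$ or $w'$ to $a$ or $b$.

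Choose the vectors from the root outwards. If $w$ has parent $w'$, require $\xi_w\cdot(y_{ww'}-w)$ and $\xi_{w'}\cdot(y_{ww'}-w')$ to have opposite signs. If $w\in W_a$, require also $\xi_w\cdot(w-a)>0$, and similarly for $W_b$. These are at most two strict sign conditions on independent linear functionals, so they define a nonempty open cone. In this cone choose $\xi_w$ not parallel to $w-a$, and not orthogonal to $y_{ww''}-w$ for any child $w''$. Rescale it to obtain (i).

Property (ii) holds for small $\eta$. On a small fixed ball about $y_{ww'}$, and for small $\eta$, the nearer of $w,w^+$ is the same throughout, since $\xi_w\cdot(y_{ww'}-w)\neq0$. The same is true of $w',w'^+$. The bisector of these two nearer points passes within $O(\eta)$ of $y_{ww'}$. This proves (iii).

Let $\theta_w$ and $\theta_{w^+}$ be the directions from $a$ to $\bar w$ and to $w^+$. The directions to $w,\bar w,w^+$ are distinct and lie in this order on a great-circle arc of length $O(\eta)$. By Lemma 3.2, for small $\eta$ these arcs stay a fixed distance from each other and from $e$. This proves (iv). ∎

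Fix $r\le\frac14\eta\min_w|\xi_w|$ so small that:

- $\overline{B(x,2r)}\subset V_x(\mathbf X)\cap\Gamma_x$ for each $x\in\mathbf X$;
- $\overline{B(\bar w,r)}\subset\Omega\cap\Gamma_w$, and on this ball $w$ and $w^+$ are strictly nearer than all other points of $\mathbf X$.

Write $y=\bar w+\tau_w(y)\xi_w+y^\perp$ with $y^\perp\perp\xi_w$. Choose a smooth $f_w\ge0$ supported in $B(\bar w,r)$ that depends only on $|y^\perp|$ when $|\tau_w|$ is small. With $\lambda$ from Lemma 3.3, normalize it by
$$\int_{\tau_w=0}f_w\,dS=\frac{2\lambda}{\eta|\xi_w|}. \tag{3.8}$$
The last lemma makes a vector close to $\xi=(\xi_x)_{x\in\mathbf X}$ the slowest mode of the linearized iteration, even when a positive background density is added.

**Lemma 3.5.** *There are $g\in C_c^\infty(\Omega)$, $g\ge0$, and real numbers $\gamma_w$ with the following property. For every smooth $\rho_0\ge0$ vanishing outside $\Omega$, there are numbers $\kappa_\delta\to1$ and vectors $\zeta^\delta\to\xi$, as $\delta\downarrow0$, such that*
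$$f^\delta=\kappa_\delta\Big(\sum_w(1-\delta\gamma_w)f_w+\delta g+\delta^2\rho_0\Big)$$
*satisfies $\|J_{f^\delta}\|=\lambda$ and $J_{f^\delta}\zeta^\delta=\lambda\zeta^\delta$.*

*Proof.* On $F_{ww^+}$ the bracket in (2.2) is $\frac\eta2\xi_w\cdot(\zeta_w+\zeta_{w^+})+y^\perp\cdot(\zeta_w-\zeta_{w^+})$. The cross term in its square integrates to zero against $f_w$. By (3.8) and the choice of $r$,
$$\zeta\cdot J_{f_w}\zeta=\frac{\lambda}{2|\xi_w|^2}\big(\xi_w\cdot(\zeta_w+\zeta_{w^+})\big)^2+Q_w(\zeta_w-\zeta_{w^+}),\qquad 0\le Q_w(v)\le\tfrac\lambda8|v|^2.$$
So the largest eigenvalue of $J_0=\sum_wJ_{f_w}$ is $\lambda$. Its eigenspace is
$$\mathcal E=\{\zeta:\ \zeta_w=\zeta_{w^+}=t_w\xi_w,\ t_w\in\mathbb R\}.$$

For each edge of the tree, take a nonnegative bump centered at the point $y$ of Lemma 3.4(iii). Make its support so small that it lies in $\Omega$, meets no other face, and satisfies (3.7) throughout. Let $g$ be the sum of these bumps. By (2.2) and (3.7), on $\mathcal E$,
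$$\zeta\cdot J_g\zeta=\sum_wd_wt_w^2-\sum_{\text{edges}}c_{ww'}(t_w-t_{w'})^2$$
for some numbers $d_w$ and $c_{ww'}>0$. Put $\gamma_w=d_w/(2\lambda|\xi_w|^2)$ and $J_1=J_g-\sum_w\gamma_wJ_{f_w}$. On $\mathcal E$ the form of $J_1$ is $-\sum c_{ww'}(t_w-t_{w'})^2$. It is nonpositive and vanishes only on multiples of $\xi$.

For small $\delta$, the matrix $J_0+\delta J_1+\delta^2J_{\rho_0}$ comes from a nonnegative function and is therefore positive semidefinite. Let $\lambda_\delta$ be its largest eigenvalue and $\hat\zeta^\delta$ a corresponding unit eigenvector. Then $\lambda_\delta\to\lambda$, and testing with $\xi$ gives $\lambda_\delta\ge\lambda$. Hence
$$\lambda\le\hat\zeta^\delta\cdot J_0\hat\zeta^\delta+\delta\,\hat\zeta^\delta\cdot J_1\hat\zeta^\delta+O(\delta^2).$$
The first term on the right is at most $\lambda$. So every limit point $\hat\zeta$ of these eigenvectors lies in $\mathcal E$ and has $\hat\zeta\cdot J_1\hat\zeta\ge0$, which forces $\hat\zeta=\pm\xi/|\xi|$. Take $\kappa_\delta=\lambda/\lambda_\delta$ and $\zeta^\delta=\pm|\xi|\hat\zeta^\delta$, with the sign that makes $\zeta^\delta\cdot\xi>0$. ∎

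### 3.2. Mergers from an open set of starting points

**Theorem 3.6.** *Let Assumption 3.1 hold. There is an integer $N$, depending only on $\Omega$, such that for every $m\ge2$ there exist*

- *a density $\rho\in C^\infty(\mathbb R^d)$, positive on $\Omega$ and zero elsewhere,*
- *a nonempty open set $U\subset\Omega^{N+m}$, and*
- *a tuple $\mathbf Z^*$ whose last $m$ components coincide,*

*for which every $\mathbf Z^0\in U$ starts a Lloyd orbit converging to $\mathbf Z^*$.*

*Proof.* Take $N=2|W|$ and $\mathbf Z^*=(\mathbf X,0,\dots,0)$. For a small $\varepsilon>0$ put
$$\sigma_k=\varepsilon\lambda^k,\qquad s_k=\lambda^{-1/2}\sigma_k.$$
Constants in $O(\cdot)$ may depend on $m$ and on the objects fixed in subsection 3.1, but not on $\varepsilon$, $k$, or any later choice. Write $\mathbf Z^k=(\mathbf Y^k,p_1^k,\dots,p_m^k)$. We shall prove that for all $k\ge1$,
$$|\mathbf Y^k-\mathbf X-s_k\xi|\le\varepsilon^{1/2}\sigma_k,\qquad |p_i^k-p_i(\sigma_{k-1})|\le\sigma_{k-1}^3\quad(1\le i\le m). \tag{$\mathrm H_k$}$$
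We call the regions of $p_1^k,\dots,p_m^k$ the *small regions*.

STEP 1: *Location of the small regions.* Suppose that $(\mathrm H_k)$ holds. If $y$ lies in a small region, then $\varphi(y)\le|y|^2-d_{\mathbf X}(y)^2\le O(\sigma_k)$. By (3.5), $y$ lies in
$$R_k=B(a,C_1\sigma_k)\cup B(b,C_1\sigma_k),$$
where the constant $C_1$ does not depend on the density. Enlarge $C_1$ so that it exceeds $1+|v_i|$ and $1+|v_i'|$ for all $i$.

Let $y\in B(a,C_1\sigma_k)$. Its nearest point in $\mathbf Y^k$ has an index $w\in W_a$, by Lemma 3.4(ii). For $w\in W_a$, Lemmas 3.4(i) and 3.3(i) give
$$|y-\mathbf Y^k_w|^2=|y-w|^2+s_k+O(\varepsilon^{1/2}\sigma_k),\qquad |y-p_i^k|^2=|y|^2+O(\sigma_k^2).$$
Hence, by (3.6),
$$|y-p_i^k|^2-d_{\mathbf Y^k}(y)^2=\ell_a(y-a)-s_k+O(\varepsilon^{1/2}\sigma_k). \tag{3.9}$$
The corresponding formula holds near $b$.

STEP 2: *A starting configuration.* Put $x_0=a+\varepsilon v_0\in\Omega$. Let $\theta_i=e+O(\varepsilon)$ be the direction from $x_0$ to $p_i(\varepsilon)$. Place the generators at $x_0+t\theta_x$ and $x_0+t\theta_i$, with $t>0$ so small that they all lie in $\Omega$. They lie on a sphere about $x_0$, so their Voronoi polyhedra are cones with vertex $x_0$. For small $\varepsilon$:

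- the cone of $x\in\mathbf X$ contains $\overline{B(x,2r)}$;
- the cone of $w\in W$ also contains $\overline{B(\bar w,r)}$;
- the cone of index $i$ contains the open ray from $x_0$ through $p_i(\varepsilon)$.

STEP 3: *The density.* It is a sum $\rho=\rho_1+\rho_2+\rho_3$ of nonnegative smooth functions.

*The part $\rho_1$ steers the merging generators.* To each $k\ge0$ and $1\le i\le m$ we assign two *sites* in $\Omega$. For $k\ge1$ they are $a+\sigma_kv_i$ and $b+\sigma_kv_i'$. For $k=0$ they are $x_0+\varepsilon^2\theta_i$ and the point in Lemma 3.3(iii) with $\sigma=\varepsilon$. In every case $p_i(\sigma_k)$ lies strictly between the two sites.

Let $H$ be the union of the bisecting hyperplanes of pairs of points of $\mathbf X$. Choose a probability density $h_{ik}\in C_c^\infty(\Omega\setminus H)$, supported within $\sigma_k^2$ of the two sites, with centroid $p_i(\sigma_k)$. To do so, place two equal bumps symmetrically about each site, off $H$, and weight the two pairs suitably. For $k=0$, keep the support inside the $i$th cone of Step 2. By construction,
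$$\ell_a(y-a)=\sigma_k(1+O(\varepsilon))\quad\text{on the part of }\operatorname{supp}h_{ik}\text{ near }a, \tag{3.10}$$
and likewise near $b$.

Put $\rho_1=\sum_{i,k}\mu_kh_{ik}$. Choose the masses $\mu_k>0$ to decrease so fast that the series converges in $C^\infty(\mathbb R^d)$ and
$$\mu_k\le\sigma_k^2,\qquad m\sum_{j>k}\mu_j\le\sigma_k^4\mu_k,\qquad m\mu_k\le2^{-k-1}\min_i\operatorname{dist}(\operatorname{supp}h_{ik},H)^2. \tag{3.11}$$
Then $\rho_1$ has total mass $O(\varepsilon^2)$. For every $t>0$, its mass within distance $t$ of $H$ is at most $t^2$.

*The part $\rho_2$ steers the other generators and makes $\rho$ positive.* Choose $\rho_0\in C^\infty(\mathbb R^d)$, positive on $\Omega$ and zero elsewhere, with
$$\int_{R_k}\rho_0\le\sigma_k^4\mu_k\qquad(k\ge1). \tag{3.12}$$
A series of bumps compactly supported in $\Omega$, with small enough coefficients, will do. Indeed, each bump meets only finitely many $R_k$, because $a,b\notin\Omega$.

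Fix, independently of $\varepsilon$, a function $\chi\in C_c^\infty(\mathbb R)$ with $\chi\ge0$, $\chi=1$ on $[-1,1]$ and $\int_0^\infty\chi=\lambda^{-1/2}$. With the notation of Lemma 3.5, put
$$\rho_2=\kappa_\delta\sum_w(1-\delta\gamma_w)\,\chi(\tau_w/\varepsilon)f_w+\kappa_\delta(\delta g+\delta^2\rho_0).$$
Choose $\delta>0$ so small that:

- $|\zeta^\delta-\xi|\le\varepsilon$, $\ |\kappa_\delta(1-\delta\gamma_w)-1|\le\varepsilon$, and $\kappa_\delta\delta^2\le1$;
- $\kappa_\delta(\delta g+\delta^2\rho_0)$ has Lipschitz constant at most $1$ and mass at most $\varepsilon^4\mu_0$.

Then $\operatorname{Lip}(f^\delta)=O(1)$, and $\rho_2$ has mass $O(\varepsilon)$.

*The part $\rho_3$ makes $\mathbf X$ centroidal.* For each $x\in\mathbf X$ add a radial bump of radius $r$, with mass and center chosen so that
$$M(V_x(\mathbf X))=1,\qquad \Phi_\rho(\mathbf X)=0. \tag{3.13}$$
Since $\rho_1+\rho_2$ has mass $O(\varepsilon)$, this bump has mass $1-O(\varepsilon)$ and center $x+O(\varepsilon)$. It is therefore supported in $B(x,2r)$.

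Let $U\subset\Omega^{N+m}$ be an open neighborhood of the configuration of Step 2. Take it so small that the closed balls listed there, and the supports of the $h_{i0}$, stay in the same regions.

STEP 4: *The first iteration.* Let $\mathbf Z^0\in U$. The $i$th small region contains all of $\mu_0h_{i0}$, and any other mass in it totals at most $2\varepsilon^4\mu_0$. So $p_i^1=p_i(\varepsilon)+O(\varepsilon^4)$.

Compare the other regions with those of $\mathbf X$. Up to a mass $O(\varepsilon^2)$, the only change is that the half $\{\tau_w>0\}$ of $\chi(\tau_w/\varepsilon)f_w$ has passed from $w^+$ to $w$. By (3.8), this half has mass $2\lambda^{1/2}\varepsilon/\eta=2s_1/\eta$, and its centroid is $\bar w+O(\varepsilon)$. Since $\bar w-w=w^+-\bar w=\frac\eta2\xi_w$, (3.13) gives
$$\mathbf Y^1=\mathbf X+s_1\xi+O(\varepsilon^2). \tag{3.14}$$
Thus all regions of $\mathbf Z^0$ are nonempty, and $(\mathrm H_1)$ holds for small $\varepsilon$.

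STEP 5: *Induction for the merging generators.* Assume $(\mathrm H_1),\dots,(\mathrm H_k)$. For $j<k$ we have $\sigma_j\ge\lambda^{-1/2}s_k$, whereas $\sigma_k=\lambda^{1/2}s_k$. So by Step 1 and (3.10), for small $\varepsilon$ the small regions miss $\operatorname{supp}h_{ij}$ for all $j<k$. For the same reason, every point of $\operatorname{supp}h_{ik}$ is closer to $p_i^k$ than to $\mathbf Y^k$.

Now apply Lemma 3.3(ii) with $\sigma=\sigma_{k-1}$. Moving $y$ by at most $\sigma^2$, and the generators by at most $\sigma^3$, changes its left side by $O(\sigma^3)$. Hence $\operatorname{supp}h_{ik}$ lies in the $i$th small region.

The supports of $\rho_3$, $g$ and the $f_w$ lie in a fixed compact subset of $\Omega$, so they miss $R_k$. By (3.11) and (3.12), the $i$th small region thus carries $\mu_kh_{ik}$ and at most $2\sigma_k^4\mu_k$ of other mass. Therefore
$$p_i^{k+1}=p_i(\sigma_k)+O(\sigma_k^4),$$
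which gives the second half of $(\mathrm H_{k+1})$. It also follows that the small regions have total mass $O(\sigma_k^2)$.

STEP 6: *Induction for the other generators.* The regions $V_x(\mathbf Y^k)$ and $V_x(\mathbf X)$ differ only within $O(\sigma_k)$ of $H$. On their symmetric difference, $\rho_3$ vanishes and $\rho_1$ has mass $O(\sigma_k^2)$. Inside $B(\bar w,r)$ the symmetric difference satisfies
$$|\tau_w|\le s_k+O(\varepsilon^{1/2}\sigma_k)<\varepsilon,$$
because $s_k\le\lambda^{1/2}\varepsilon$. Hence $\rho_2=f^\delta$ on the whole symmetric difference.

Passing from $V_x(\mathbf Y^k)$ to $V_x(\mathbf Z^k)$ removes a mass $O(\sigma_k^2)$, by Step 5. Write $J=J_{f^\delta}$. Lemma 2.2 and (3.13) now give
$$\int_{V_x(\mathbf Z^k)}(y-x)\rho\,dy=\big(J(\mathbf Y^k-\mathbf X)\big)_x+O(\sigma_k^2),\qquad M(V_x(\mathbf Z^k))=1+O(\sigma_k).$$
So these regions are nonempty, and $\mathbf Y^{k+1}-\mathbf X=J(\mathbf Y^k-\mathbf X)+O(\sigma_k^2)$.

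Let $E_j=|\mathbf Y^j-\mathbf X-s_j\zeta^\delta|$. Since $\|J\|=\lambda$ and $J\zeta^\delta=\lambda\zeta^\delta$, we have $E_{j+1}\le\lambda E_j+O(\sigma_j^2)$ for $1\le j\le k$. Also $E_1=O(\varepsilon^2)$ by (3.14). Thus
$$\frac{E_{k+1}}{\sigma_{k+1}}\le\frac{E_1}{\sigma_1}+O\Big(\sum_{j\ge1}\sigma_j\Big)=O(\varepsilon).$$
Since $|\zeta^\delta-\xi|\le\varepsilon$, the first half of $(\mathrm H_{k+1})$ follows once $\varepsilon$ is below a threshold independent of $k$.

By induction all regions remain nonempty and $(\mathrm H_k)$ holds for every $k$. Hence $\mathbf Z^k\to\mathbf Z^*$. ∎

### 3.3. Mergers with constant density

The density above is adapted to the domain and vanishes on its boundary. On particular sets, a constant density already produces a merger.

**Theorem 3.7.** *Let $\rho\equiv1$ and $\omega=(9\pi/14-1)^{1/2}$.*

*(1) On the ring $\Omega=\{y\in\mathbb R^2:1<y_1^2+y_2^2/\omega^2<4\}$ there is a Lloyd orbit with six generators, all starting in $\Omega$, two of which converge to the origin.*

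*(2) On the union of two squares $\Omega=\{y\in\mathbb R^2:\big||y_1|-2\big|+|y_2|<1\}$ there is a Lloyd orbit with four generators, starting in the convex hull of $\Omega$, two of which converge to the origin.*

*Proof.* STEP 1: *Reduction by symmetry.* Let $Q$ be the part of $\Omega$ in the open first quadrant, let $a=(1,0)$, and write $|Q|$ for area. The generators are $p=(0,t)$ with $t>0$, a point $w$, and their mirror images in the axes. In case (1), $w$ lies in the open quadrant. In case (2), it lies on the positive horizontal axis.

Put $C=\{y\in Q:|y-p|<|y-w|\}$. The Lloyd map preserves the symmetry. The new value $t'$ is the height of the centroid of $C$. The new point $w'$ is the centroid of $Q\setminus C$, projected onto the horizontal axis in case (2).

Let $w_*$ be the value of $w'$ for $C=\emptyset$. In case (1), $w_*=c(1,\omega)$ with $c=28/(9\pi)$, and $c(1+\omega^2)=2$. In case (2), $w_*=(2,0)$. In both cases
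$$|w_*-a|=1,\qquad (y-a)\cdot w_*\ge c_0|y-a|\ \text{ on }Q \tag{3.15}$$
for some $c_0>0$. The inequality is clear in case (2). In case (1), write $y_2=\omega s$. Then
$$(y-a)\cdot w_*=c\big[(y_1+s-1)+(\omega^2-1)s\big].$$
Both terms in the bracket are positive, since $y_1^2+s^2>1$ and $\omega>1$. Together they control $s$ and $|y_1-1|$.

Put $h=|w-a|^2-|p-a|^2$, and let $h'$ be its next value. If $|C|>0$ tends to zero and the centroid of $C$ tends to $a$, then $w'=w_*+\frac{|C|}{|Q|}(w_*-a+o(1))$. Therefore
$$h'=(2+o(1))\frac{|C|}{|Q|}-t'^2. \tag{3.16}$$

STEP 2: *The local iteration.* We have $C=\{y\in Q:2(y-a)\cdot(w-p)<h\}$. Let $(w,t)\to(w_*,0)$ with $h>0$. By (3.15), the sets $(C-a)/h$ are uniformly bounded. Their indicator functions converge almost everywhere to that of the triangle $\Delta$ cut from the tangent cone of $Q$ at $a$ by the condition $2v\cdot w_*<1$. Let $\tau$ be the height of the centroid of $\Delta$. Then (3.16) gives
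$$t'=(\tau+o(1))h,\qquad w'-w_*=O(h^2),\qquad h'=(\Lambda+o(1))h^2,\qquad \Lambda=\frac{2|\Delta|}{|Q|}-\tau^2.$$

In case (1), $|Q|=3\pi\omega/4$, $|\Delta|=1/(8c^2\omega)$ and $\tau=1/(6c\omega)$. So $\Lambda=(c\omega)^{-2}\big(\frac1{3\pi}-\frac1{36}\big)>0$.

In case (2), $|Q|=1$, $|\Delta|=1/32$ and $\tau=1/12$. So $\Lambda=1/18>0$.

Consequently, every state close enough to $(w_*,0)$ with $t,h>0$ starts a Lloyd orbit along which $t$ and $h$ stay positive and $(w,t)\to(w_*,0)$.

STEP 3: *The starting points.* In case (2), take $w=(2+\varepsilon,0)$ and $t=\varepsilon$ with $\varepsilon>0$ small. Then $h=2\varepsilon$, and Step 2 applies.

In case (1), take $p=(0,\omega+\eta)$. Let $w$ be its mirror image in the line through $(1+\varepsilon,0)$ and $(0,\omega+2\eta)$. For small $\varepsilon,\eta>0$, all six generators lie in $\Omega$. As $\eta\to0$, the set $C$ converges in measure to
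$$C_\varepsilon=\{y\in Q:\ y_1/(1+\varepsilon)+y_2/\omega<1\}.$$
On $C_\varepsilon$ we have $y_1^2+(1-y_1/(1+\varepsilon))^2>1$, which forces $y_1>1-O(\varepsilon^2)$. So the sets $(C_\varepsilon-a)/\varepsilon$ are uniformly bounded, and they converge to the right triangle with legs $1$ and $\omega$. By (3.16), the set $C_\varepsilon$ yields
$$h'=\Big(\frac4{3\pi}-\frac{\omega^2}9+o(1)\Big)\varepsilon^2>0.$$
Choose first $\varepsilon$ and then $\eta$ small. After one iteration the state satisfies the conditions of Step 2. ∎

### 3.4. Main results

**Theorem 3.8 (Characterization of convexity).** *For a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, the following are equivalent.*

*(1) $\Omega$ is convex.*

*(2) For every admissible density and every $n$, no Lloyd orbit starting in $\Omega^n$ has a degenerate limit point.*

*(3) For every $\rho\in C^\infty(\mathbb R^d)$ that is positive on $\Omega$, and every $n$, the points of $\Omega^n$ that start a Lloyd orbit with a degenerate limit point form a set of measure zero.*

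*Proof.* Theorem 2.1 gives (1)⇒(2), and (2)⇒(3) is immediate. Theorem 3.6 gives (3)⇒(1). ∎

In [4], the vanishing of the step length is deduced from nondegeneracy. The next theorem shows that this conclusion needs no convexity.

**Theorem 3.9.** *Let $\Omega$ be any bounded open set, $\rho$ an admissible density, and $\{\mathbf Z^k\}$ a Lloyd orbit with $n$ generators.*

*(1) $|\mathbf Z^{k+1}-\mathbf Z^k|\to0$ and $\nabla\mathcal G(\mathbf Z^k)\to0$.*

*(2) Given a limit point, form the regions of its distinct components. Those with nonempty regions generate a CVT. A repeated component has an empty region and lies outside $\overline\Omega$.*

*(3) If $n\le3$, no limit point is degenerate. For general bounded open sets this bound is sharp.*

*Proof.* (1) Put $u_k=d_{\mathbf Z^k}^2$ and $R=\operatorname{diam}(\Omega\cup\mathbf Z^0)$. On $V_i(\mathbf Z^k)$ we have $u_{k+1}-u_k\le2R|z_i^{k+1}-z_i^k|$. By (2.1) and the Cauchy–Schwarz inequality,
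$$\int_\Omega(u_{k+1}-u_k)_+\,\rho\le2R\,M(\Omega)^{1/2}\big(\mathcal G(\mathbf Z^k)-\mathcal G(\mathbf Z^{k+1})\big)^{1/2}\to0.$$
Also $\int(u_k-u_{k+1})\rho\to0$, so $\int|u_k-u_{k+1}|\rho\to0$. The functions $u_k-u_{k+1}$ are uniformly bounded and uniformly Lipschitz on $\overline\Omega$. Since $\rho>0$ almost everywhere, the Arzelà–Ascoli theorem shows that they tend to zero uniformly. The centroid identity now gives
$$|z_i^{k+1}-z_i^k|^2=\frac1{M(V_i(\mathbf Z^k))}\int_{V_i(\mathbf Z^k)}\big(|y-z_i^k|^2-|y-z_i^{k+1}|^2\big)\rho\,dy\le\sup_\Omega(u_k-u_{k+1})\to0.$$
The assertion about the gradient follows from (2.1).

(2) Pass to a subsequence converging to the limit point. Let $x$ be a component with nonempty region $V$, and let $I$ be the set of indices for which $z_i^k\to x$. The indicator function of $\bigcup_{i\in I}V_i(\mathbf Z^k)$ converges almost everywhere to that of $V$. Sum the identities $\int_{V_i(\mathbf Z^k)}(y-z_i^{k+1})\rho=0$ over $I$ and use (1). This shows that $x$ is the centroid of $V$.

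That $x$ is not repeated follows by the mechanism of [4, Lemma 3.2]. If $|I|\ge2$, then along a further subsequence some $i\in I$ has $M(V_i(\mathbf Z^k))\ge M(V)/(2n)$. This region lies on one side of the bisector of $z_i^k$ and another generator with index in $I$. Choose $t>0$ so that every slab of width $t$ has mass at most $M(V)/(4n)$. Then $z_i^{k+1}$ is at distance at least $t/2$ from the bisector, while the distance of $z_i^k$ from it tends to zero. This contradicts (1).

Finally, a component in $\overline\Omega$ has a nonempty region. Discarding the components with empty regions changes the other regions only by null sets.

(3) Let $n\le3$, and let $x$ be a repeated component. Its region is empty, so there is exactly one other distinct component $w$, and $\Omega$ lies in the closed half-space $\{y:|y-w|\le|y-x|\}$. But $x$ is a limit of centroids, so it also lies in this half-space, which is impossible. Sharpness follows from Theorem 3.7(2). ∎

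## 4. Conclusions and Open Questions

Among bounded Lipschitz domains, the nondegeneracy theorem of [4] holds exactly on the convex ones. On every other such domain it fails for a suitable smooth density, from an open set of starting points, with any prescribed number of merging generators. The masses of the merging regions tend to zero, so the lower bound on masses used in [8] fails as well. The step length still tends to zero, so the usual stopping test gives no warning of the degeneracy.

Theorem 3.6 does not assert that every density on a nonconvex domain produces a merger, and the orbits in Theorem 3.7 are symmetric. It remains open whether mergers can occur from a set of starting points of positive measure on a Lipschitz domain when the density is bounded above and below by positive constants. It also remains open whether the cone property can be removed from Theorem 3.6, assuming only that the closure of the domain is not convex.

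## Appendix A. Proof of Lemma 2.2

Put $\zeta=\mathbf Y-\mathbf X$ and $h=|\zeta|$. Fix $x\in\mathbf X$, and work in a fixed ball containing $\overline\Omega$. The polyhedron of $x$ is an intersection of half-spaces, one for each $x'\ne x$. At a point $y$ of the bisector of $x$ and $x'$, the boundary of this half-space moves in the normal direction, towards $x'$, by
$$\frac{(y-x)\cdot\zeta_x-(y-x')\cdot\zeta_{x'}}{|x-x'|}+O(h^2).$$
It therefore stays in a slab of width $O(h)$ about the bisector.

Different points $x'$ give different bisectors. So for small $h$, the normal segments of one slab that meet another slab fill a set of measure $O(h^2)$. On each remaining segment, the other constraints hold throughout if its foot lies in $F_{xx'}$. Otherwise one of them fails throughout.

Replace the integrand on each such segment by its value at the foot, and use $\sup|f|\le\operatorname{diam}(\Omega)\operatorname{Lip}(f)$. This gives
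$$\big(\Phi_f(\mathbf Y)-\Phi_f(\mathbf X)\big)_x=\sum_{x'\ne x}\int_{F_{xx'}}(y-x)\,\frac{(y-x)\cdot\zeta_x-(y-x')\cdot\zeta_{x'}}{|x-x'|}\,f\,dS+O\big(\operatorname{Lip}(f)h^2\big).$$
Pair the linear term with a second vector $\zeta'$ and sum over $x$. The result is the symmetric bilinear form associated with (2.2). ∎

## References

[1] D. P. Bourne and S. M. Roper, Centroidal power diagrams, Lloyd's algorithm, and applications to optimal location problems, *SIAM J. Numer. Anal.* **53**, 2015, pp. 2545–2569.

[2] Q. Du, M. Emelianenko, and L. Ju, Convergence of the Lloyd algorithm for computing centroidal Voronoi tessellations, *SIAM J. Numer. Anal.* **44**, 2006, pp. 102–119.

[3] Q. Du, V. Faber, and M. Gunzburger, Centroidal Voronoi tessellations: Applications and algorithms, *SIAM Review* **41**, 1999, pp. 637–676.

[4] M. Emelianenko, L. Ju, and A. Rand, Nondegeneracy and weak global convergence of the Lloyd algorithm in $\mathbb R^d$, *SIAM J. Numer. Anal.* **46**, 2008, pp. 1423–1441.

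[5] R. Gray, J. Kieffer, and Y. Linde, Locally optimal block quantizer design, *Inform. Control* **45**, 1980, pp. 178–198.

[6] S. Lloyd, Least squares quantization in PCM, *IEEE Trans. Inform. Theory* **28**, 1982, pp. 129–137.

[7] G. Pagès and J. Yu, Pointwise convergence of the Lloyd algorithm in higher dimension, arXiv:1401.0192.

[8] L. Portales, E. Cazelles, and E. Pauwels, On the sequential convergence of Lloyd's algorithms, arXiv:2405.20744.

[9] M. J. Sabin and R. Gray, Global convergence and empirical consistency of the generalized Lloyd algorithm, *IEEE Trans. Inform. Theory* **32**, 1986, pp. 148–155.

[10] A. Vattani, $k$-means requires exponentially many iterations even in the plane, *Discrete Comput. Geom.* **45**, 2011, pp. 596–616.
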